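\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\B}{\mathscr B}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Flux Convergence Rates of an EDG Method for Distributed Optimal Control on Adapted Triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The embedded discontinuous Galerkin (EDG) method of equal degree $k$ is known to approximate the flux with the suboptimal order $k$. We ask whether, for a given solution, this loss occurs on every mesh. We treat distributed control of the Poisson equation on a convex polygon, with a smooth solution and quasi-uniform triangulations, and prove matching upper and lower bounds for the flux error up to $O(h^{k+1})$. With stabilization $\tau=h^{-1}$ the order is exactly $k$, unless the state is a polynomial of degree at most $k$. With $\tau=1$ we characterize the states for which adapted meshes give a higher order. Under a nondegeneracy condition such meshes give order $k+1/2$. This is best possible if $k\ge2$ and the boundary data are not piecewise polynomial of degree at most $k$. Near a nondegenerate interior point, order $k+1$ is attainable if $k$ is odd and the state is analytic. For $k=2$ the best order near such a point is $3$ or $5/2$, according to whether a web defined by the third derivatives of the state is hexagonal.
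\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$, and let $\gamma>0$. The control problem studied here asks for the minimizer of
\[
J(u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\gamma2\|u\|_{L^2(\Omega)}^2,
\]
where $-\Delta y=f+u$ in $\Omega$ and $y=g$ on $\Gamma$. The minimizer is determined by
\begin{equation}\label{opt}
-\Delta y=f+u,\quad -\Delta z=y_d-y,\quad \gamma u=z\quad\text{in }\Omega,
\qquad y=g,\quad z=0\quad\text{on }\Gamma .
\end{equation}
The fluxes are $\bm q=-\nabla y$ and $\bm p=-\nabla z$.

Embedded discontinuous Galerkin (EDG) methods \cite{GCS} are hybridizable discontinuous Galerkin (HDG) methods whose numerical traces are continuous. When all variables have degree $k$, the HDG flux converges with order $k+1$ \cite{CGS}. Cockburn, Guzm\'an, Soon and Stolarski \cite{CGSS} found that the EDG flux converges only with order $k$. Zhang, Zhang and Singler \cite{ZZS} obtained the same order for \eqref{opt} with the stabilization $\tau=h^{-1}$, and observed it in computations. The optimal EDG methods of \cite{ZXZ,ZZS2} reach order $k+1$ by using traces of degree $k+1$, which enlarges the global system.

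For Lagrange elements of degree $k$, no quasi-uniform mesh can improve the order $k$ of the gradient, because the discrete gradient has degree $k-1$; see \cite{LXX}. This argument does not apply to the EDG flux, which has degree $k$. We therefore ask: \emph{for a given solution, does the EDG flux lose an order on every mesh?}

The answer depends on the binary form of degree $k+1$
\begin{equation}\label{form}
P_x(a)=\frac{d^{k+1}}{dt^{k+1}}\,y(x+ta)\Big|_{t=0},\qquad a\in\mathbb R^2 .
\end{equation}
Call a triangle \emph{balanced} for this form if, at each vertex, the form takes the same value on the two edge vectors leaving that vertex. Suppose that the solution is smooth, that $y$ is not a polynomial of degree at most $k$, and that $1\le\tau\le h^{-1}$. On quasi-uniform triangulations we prove
\[
\|\bm q-\bm q_h\|_{L^2(\Omega)}+h^{k+1}\ \simeq\ \eta_h+\tau h^{k+1},
\]
where the explicit quantity $\eta_h$ measures how far the triangles are from being balanced. Thus the rate in \cite{ZZS} is exact for every such solution and every such mesh family.

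For $\tau=1$ the conclusion is different. A higher order is attainable exactly when the forms $P_x$ have balanced triangles with angles bounded away from zero. If every $P_x$ has a balanced triangle that is nondegenerate in the sense of Section~\ref{sec:analysis}, we construct meshes with
\[
\|\bm q-\bm q_h\|_{L^2(\Omega)}=O(h^{k+1/2}).
\]
This covers $k=1$ when the Hessian of $y$ is definite on $\overline\Omega$. We obtain the same rate for every $k\ge2$ when $y$ is harmonic near $\overline\Omega$. We also give conditions under which the exponent is sharp, and conditions under which the full order $k+1$ is attained locally. The method is not modified, so its global system has the size and sparsity of condensed Lagrange elements of degree $k$.

The closest ideas that we know come from mesh adaptation for interpolation. Mirebeau \cite{Mir} optimizes the triangle shape for the form \eqref{form} and patches lattices together, and D'Azevedo \cite{DA1} maps a lattice by a change of coordinates. On quasi-uniform triangulations these techniques improve the constant in the interpolation error, but not its order. D'Azevedo \cite{DA2} found a gain in order for bilinear interpolation of saddle-shaped functions on specially shaped quadrilaterals. Classical superconvergence on nearly uniform meshes \cite{BX} concerns a postprocessed gradient, whereas our results concern $\bm q_h$ itself.

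Section~\ref{sec:EDG} recalls the method. Section~\ref{sec:analysis} contains the theorems and their proofs, and Section~\ref{sec:examples} applies them to examples.

\section{EDG scheme for the control problem}\label{sec:EDG}

\subsection{Notation}

Let $\Th$ be a conforming triangulation of $\Omega$ with largest diameter $h\le1$. By a \emph{family} we mean a sequence of triangulations with $h\to0$ and $|K|\ge\kappa h^2$ for all triangles $K$, for some fixed $\kappa>0$. The centroid of $K$ is $x_K$.

We write $(\cdot,\cdot)_K$ and $\langle\cdot,\cdot\rangle_{\partial K}$ for the $L^2$ products on $K$ and $\partial K$. Without a subscript, they are summed over $\Th$. For $U\subset\mathbb R^2$, $\|\cdot\|_U$ is the norm of $L^2(U\cap\Omega)$, and $\|\cdot\|=\|\cdot\|_\Omega$. Derivatives of discrete functions are taken elementwise.

Fix $k\ge1$. The spaces $\bm V_h$ and $W_h$ consist of the vector and scalar functions that are polynomials of degree at most $k$ on each triangle. The space $M_h$ is defined likewise on the edges. Its continuous members form $\widetilde M_h$, and those that also vanish on $\Gamma$ form $\widetilde M_h^0$. Let $\Pi_j$ be the elementwise $L^2$ projection onto the polynomials $\mathcal P^j$ of degree at most $j$, and let $\Pi_M$ be the $L^2$ projection onto $M_h$. Let $I_h$ be interpolation at $k+1$ equally spaced points of each edge, endpoints included.

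The constants in $\lesssim$ and $\simeq$ may depend on $k,\kappa,\gamma,\Omega$, the exact solution, and fixed subdomains. They do not depend on $h$ or $\tau$. All estimates are meant for sufficiently small $h$.

\subsection{The EDG Formulation}

Let $\tau$ be a constant with $1\le\tau\le h^{-1}$. The unknowns $(\bm q_h,y_h,\widehat y_h)$ and $(\bm p_h,z_h,\widehat z_h)$ lie in $\bm V_h\times W_h\times\widetilde M_h$. We require $\widehat y_h=I_hg$ and $\widehat z_h=0$ on $\Gamma$, and set $u_h=\gamma^{-1}z_h$. The state equations are
\begin{subequations}\label{edg}
\begin{align}
(\bm q_h,\bm r)-(y_h,\nabla\cdot\bm r)+\langle\widehat y_h,\bm r\cdot\bm n\rangle&=0,\\
-(\bm q_h,\nabla w)+\langle\bm q_h\cdot\bm n+\tau(y_h-\widehat y_h),w-\mu\rangle&=(f+u_h,w)\label{edgb}
\end{align}
\end{subequations}
for all $(\bm r,w,\mu)\in\bm V_h\times W_h\times\widetilde M_h^0$. The triple $(\bm p_h,z_h,\widehat z_h)$ satisfies the same equations with $y_d-y_h$ in place of $f+u_h$. For $\tau=h^{-1}$ this is the scheme of \cite{ZZS}, with the traces taken continuous up to $\Gamma$ as in \cite{CGSS}.

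\section{Error Analysis}\label{sec:analysis}

We assume from now on that $y$ and $z$ are restrictions of functions in $C^\infty(\mathbb R^2)$.

Let $a_1,a_2,a_3$ be the edge vectors of a triangle $K$, oriented so that their sum is zero. Triangles always have positive area. For a binary form $P$ of degree $k+1$, put
\[
b(P,K)=\sum_{i<j}|P(a_i)-P(-a_j)| .
\]
Then $K$ is balanced for $P$ when $b(P,K)=0$. Explicitly, this means
\[
P(a_1)=P(a_2)=P(a_3)\quad(k\text{ odd}),\qquad
P(a_1)=P(a_2)=P(a_3)=0\quad(k\text{ even}).
\]
A balanced triangle is \emph{nondegenerate} if the gradients $\nabla P(a_i)$ are pairwise linearly independent. For example, three simple real zero lines of $P$ give the directions of a nondegenerate balanced triangle. With $P_x$ as in \eqref{form} and $a_e$ the vector of an edge $e$, define
\[
\eta_K=b(P_{x_K},K)+\sum_{e\subset\partial K\cap\Gamma}|P_{x_K}(a_e)|,\qquad
\eta_h(U)^2=\sum_{K\subset U}\eta_K^2,\qquad \eta_h=\eta_h(\mathbb R^2),
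\]
where \emph{the sum over boundary edges is omitted if $k=1$}. Clearly $\eta_K\lesssim h^{k+1}$ and $\eta_h\lesssim h^k$.

\begin{theorem}\label{thm1}
Let $1\le\tau\le h^{-1}$, and let $U_0\Subset U$ be bounded open subsets of $\mathbb R^2$. On every family,
\begin{gather}
\|y-y_h\|+\|z-z_h\|+\|u-u_h\|\lesssim h^{k+1},\label{scalar}\\
\eta_h(U_0)\lesssim\|\bm q-\bm q_h\|_{U_0}+h^{k+1}\lesssim\eta_h(U)+\tau h^{k+1}.\label{local}
\end{gather}
If $y\notin\mathcal P^k(\Omega)$, then
\begin{equation}\label{global}
\|\bm q-\bm q_h\|+h^{k+1}\simeq\eta_h+\tau h^{k+1},
\end{equation}
and in particular $\|\bm q-\bm q_h\|\simeq h^k$ for $\tau=h^{-1}$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $\tau=1$.
\begin{enumerate}
\item[(i)] Suppose there is $\vartheta>0$ such that each $P_x$, $x\in\overline\Omega$, has a balanced triangle with all angles at least $\vartheta$. Then $\|\bm q-\bm q_h\|\lesssim h^{k+1/3}$ on some family. If there is no such $\vartheta$, then $\|\bm q-\bm q_h\|\simeq h^k$ on every family.
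\item[(ii)] Suppose that each $P_x$, $x\in\overline\Omega$, has a nondegenerate balanced triangle, or that $k\ge2$ and $y$ is harmonic in a neighborhood of $\overline\Omega$. Then $\|\bm q-\bm q_h\|\lesssim h^{k+1/2}$ on some family.
\item[(iii)] Suppose that $k\ge2$ and that, on some side of $\Omega$, $g$ is not a polynomial of degree at most $k$. Then $\|\bm q-\bm q_h\|\gtrsim h^{k+1/2}$ on every family.
\end{enumerate}
\end{theorem}

Three smooth, pairwise transversal line fields form a \emph{web}. The web is \emph{hexagonal} near a point if a diffeomorphism of some neighborhood of that point makes all three fields constant \cite{BB}. Three simple zero lines of $P_{x_0}$ extend to a web of zero lines of $P_x$ near $x_0$.

\begin{theorem}\label{thm3}
Let $\tau=1$ and $x_0\in\Omega$. Below, $U$ denotes a disc centered at $x_0$.
\begin{enumerate}
\item[(i)] If $P_{x_0}$ has no balanced triangle, then $\|\bm q-\bm q_h\|_U\gtrsim h^k$ for every $U$ and every family.
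\item[(ii)] If $P_{x_0}$ has a nondegenerate balanced triangle, then $\|\bm q-\bm q_h\|_U\lesssim h^{k+1/2}$ for some $U$ and some family.
\item[(iii)] We have $\|\bm q-\bm q_h\|_U\lesssim h^{k+1}$ for some $U$ and some family in each of these cases:
\begin{enumerate}
\item[(a)] $k$ is odd, $y$ is analytic near $x_0$, and $P_{x_0}$ has a nondegenerate balanced triangle;
\item[(b)] three simple zero lines of $P_{x_0}$ extend to a web that is hexagonal near $x_0$;
\item[(c)] $k\ge2$, $y$ is harmonic near $x_0$, and $P_{x_0}\ne0$.
\end{enumerate}
\item[(iv)] Let $k$ be even, and let $P_{x_0}$ have exactly three real zero lines, all simple. If their web is not hexagonal near $x_0$, then $\|\bm q-\bm q_h\|_U\gtrsim h^{k+1/2}$ for every $U$ and every family.
\end{enumerate}
\end{theorem}

The same proofs give all three theorems for $\bm p-\bm p_h$, with $(z,0)$ in place of $(y,g)$. A family adapted to $y$ need not be adapted to $z$. The proofs also cover the Poisson equation without control.

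\subsection{Preliminary material}

Set $X_h=W_h\times M_h$ and $X_h^0=W_h\times\widetilde M_h^0$. For $v=(w,\mu)\in X_h$, define the usual discrete gradient $Gv\in\bm V_h$ by
\begin{equation}\label{G}
(Gv,\bm r)_K=-(w,\nabla\cdot\bm r)_K+\langle\mu,\bm r\cdot\bm n\rangle_{\partial K}
=(\nabla w,\bm r)_K-\langle w-\mu,\bm r\cdot\bm n\rangle_{\partial K}
\end{equation}
for all $\bm r\in\bm V_h$. Put
\[
\B_K(v,v')=(Gv,Gv')_K+\tau\langle w-\mu,w'-\mu'\rangle_{\partial K},\qquad
|v|_{0,K}^2=\|w\|_K^2+h\|\mu\|_{\partial K}^2,
\]
and $\en v_K^2=\B_K(v,v)$. Summing over $K$ defines $\B$, $|v|_0^2$ and $\en v^2$. The equations \eqref{edg} become
\[
\bm q_h=-G(y_h,\widehat y_h),\qquad \B((y_h,\widehat y_h),v)=(f+u_h,w)\quad\forall v\in X_h^0 .
\]
Inverse estimates and $\tau\le h^{-1}$ give
\begin{equation}\label{inv}
\|Gv-\nabla w\|_K\lesssim h^{-1/2}\|w-\mu\|_{\partial K},\qquad \en v_K\lesssim h^{-1}|v|_{0,K}.
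\end{equation}

\begin{lemma}\label{lemG}
For $v=(w,\mu)\in X_h$ and $\bar w=\Pi_{k-1}w$,
\begin{gather}
\|\nabla\bar w\|_K+h^{-1/2}\|\bar w-\mu\|_{\partial K}\lesssim\|Gv\|_K,\label{coer}\\
\|w-\bar w\|_K\lesssim h^{1/2}\|w-\bar w\|_{\partial K}.\label{top}
\end{gather}
If $v\in X_h^0$, then $|v|_0\lesssim\en v$.
\end{lemma}

\begin{proof}
By \eqref{G}, $Gv=G(\bar w,\mu)$. The Brezzi--Douglas--Marini (BDM) degrees of freedom \cite{BDM} provide $\bm r\in[\mathcal P^k(K)]^2$ with $\bm r\cdot\bm n=h^{-1}(\mu-\bar w)$ and $\bm r-\nabla\bar w\perp\nabla\mathcal P^{k-1}(K)$. By scaling, it can be chosen with $\|\bm r\|_K$ bounded by a multiple of the left side of \eqref{coer}. Inserting it in \eqref{G} proves \eqref{coer}.

If $w-\bar w$ vanishes on an edge, it equals $\lambda w'$ with $\lambda$ a barycentric coordinate and $w'\in\mathcal P^{k-1}$. Orthogonality to $w'$ forces $w'=0$. Scaling now gives \eqref{top}.

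Let $\psi\in H_0^1(\Omega)$ solve $-\Delta\psi=\bar w$. Convexity gives $\|\psi\|_{H^2}\lesssim\|\bar w\|$. The BDM interpolant $\bm r$ of $\nabla\psi$ has continuous normal components and $\nabla\cdot\bm r=-\bar w$. Hence
\begin{equation}\label{dual}
\|\bar w\|^2=(Gv,\bm r)-\langle\mu,\bm r\cdot\bm n\rangle_\Gamma,\qquad
h^{-1}\|\bm r-\nabla\psi\|+\|\bm r\cdot\bm n\|_{L^2(\Gamma)}\lesssim\|\bar w\| .
\end{equation}
For $v\in X_h^0$ this yields $\|\bar w\|\lesssim\|Gv\|$. The last claim follows from \eqref{coer}, \eqref{top} and $\tau\ge1$.
\end{proof}

For $F\in L^2(\Omega)$, let $S_hF$ be the first component of the solution $V\in X_h^0$ of $\B(V,v)=(F,w)$ for all $v\in X_h^0$. By Lemma~\ref{lemG}, $V$ is well defined and $\|S_hF\|\lesssim\en V\lesssim\|F\|$. The operator $S_h$ is self-adjoint.

\begin{proposition}
The EDG scheme is uniquely solvable.
\end{proposition}

\begin{proof}
Let $y_h^0$ be the discrete state for zero control. The scheme reduces to $(\gamma+S_h^2)u_h=S_h(y_d-y_h^0)$, and $\gamma+S_h^2\ge\gamma$.
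\end{proof}

We also need the HDG projection $(\bm\Pi_V\bm q,\Pi_Wy)\in\bm V_h\times W_h$. On each triangle it is defined by two requirements. The differences $\bm\Pi_V\bm q-\bm q$ and $\Pi_Wy-y$ are orthogonal to polynomials of degree $k-1$, and $(\bm\Pi_V\bm q-\bm q)\cdot\bm n+\tau(\Pi_Wy-y)$ is orthogonal to $\mathcal P^k$ on each edge. By \cite[Theorem 2.1]{CGS},
\begin{equation}\label{proj}
\begin{aligned}
\|\bm\Pi_V\bm q-\bm q\|&\lesssim h^{k+1}\big(|\bm q|_{H^{k+1}}+\tau|y|_{H^{k+1}}\big)\lesssim\tau h^{k+1},\\
\|\Pi_Wy-y\|&\lesssim h^{k+1}\big(|y|_{H^{k+1}}+\tau^{-1}|\nabla\cdot\bm q|_{H^k}\big)\lesssim h^{k+1}.
\end{aligned}
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

As in \cite{ZZS}, we first fix the exact control. Let $(\bm q_h(u),y_h(u),\widehat y_h(u))$ solve \eqref{edg} with $u$ in place of $u_h$, and set
\[
\varepsilon=(\varepsilon^y,\widehat\varepsilon)=\big(\Pi_Wy-y_h(u),\ \Pi_My-\widehat y_h(u)\big)\in X_h .
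\]
Since $G(\Pi_Wy,\Pi_My)=-\Pi_k\bm q$, we have $G\varepsilon=\bm q_h(u)-\Pi_k\bm q$.

\subsubsection{Step 1: The error equation.}

\begin{lemma}
For all $v\in X_h^0$,
\begin{equation}\label{erreq}
\B(\varepsilon,v)=(\bm\Pi_V\bm q-\bm q,Gv).
\end{equation}
\end{lemma}

\begin{proof}
The definition of the projection and \eqref{G} give
\begin{align*}
\B((\Pi_Wy,\Pi_My),v)&=-(\bm q,Gv)+\langle(\bm q-\bm\Pi_V\bm q)\cdot\bm n,w-\mu\rangle,\\
(f+u,w)&=-(\bm\Pi_V\bm q,\nabla w)+\langle\bm q\cdot\bm n,w-\mu\rangle\\
&=-(\bm\Pi_V\bm q,Gv)+\langle(\bm q-\bm\Pi_V\bm q)\cdot\bm n,w-\mu\rangle .
\end{align*}
Subtract the two identities.
\end{proof}

\subsubsection{Step 2: The jumps of the projected trace.}

\begin{lemma}\label{lemjump}
We have $\eta_K\lesssim\|G\varepsilon\|_K+h^{k+2}$. Moreover, there is $\delta=(\delta^y,\widehat\delta)\in X_h$ such that $\varepsilon-\delta\in X_h^0$ and
\[
|\delta|_0\lesssim h^{k+1},\qquad \en\delta_K\lesssim\sum_{K'\cap K\ne\emptyset}\eta_{K'}+h^{k+2}.
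\]
\end{lemma}

\begin{proof}
Let $L$ be the Legendre polynomial of degree $k+1$ with $L(1)=1$. On an edge from $x$ to $x+a$, Taylor's formula gives
\begin{equation}\label{leg}
(y-\Pi_My)(x+ta)=c_kP_x(a)L(1-2t)+O(h^{k+2}),\qquad 0\le t\le1,
\end{equation}
where $c_k\neq0$ depends only on $k$. If the edges $a$ and $a'$ both leave $x$, the two values of $\Pi_My$ at $x$ therefore differ by $c_k(P_x(a)-P_x(a'))+O(h^{k+2})$, up to sign.

By \eqref{coer} and scaling, the oscillation of $\widehat\varepsilon$ on $\partial K$ is $\lesssim\|G\varepsilon\|_K$. Since $\widehat y_h(u)$ is continuous, $\widehat\varepsilon$ has the same vertex jumps as $\Pi_My$. This bounds $b(P_{x_K},K)$. On a boundary edge, $\widehat\varepsilon=-I_h(y-\Pi_My)$. Its values at $t=0$ and $t=1/k$ differ by
\[
c_kP_x(a)\big(1-L(1-2/k)\big)+O(h^{k+2}).
\]
Since $|L|<1$ on $(-1,1)$, this bounds the boundary term of $\eta_K$ when $k\ge2$.

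We turn to $\delta$. For $k=1$, take $\widehat\delta=\Pi_My-I_hy$, and let $\delta^y|_K$ be its mean on $\partial K$. By \eqref{leg}, $\widehat\delta=-c_1P_{x_K}(a_i)+O(h^3)$ on the $i$th edge of $K$. Thus $|\delta^y-\widehat\delta|\lesssim\eta_K+h^3$ on $\partial K$, and \eqref{inv} gives the bound on $\en\delta_K$.

For $k\ge2$, take $\delta^y=0$, and take $\widehat\delta=\Pi_My-I_hg$ on $\Gamma$. Assign the value of $g$ to each boundary vertex, and one of the values of $\Pi_My$ to each interior vertex. On each interior edge, let $\widehat\delta$ be the linear function for which $\Pi_My-\widehat\delta$ takes the assigned end values. Passing from edge to edge around a vertex and using \eqref{leg}, we find $|\widehat\delta|\lesssim\sum_{K'\cap K\ne\emptyset}\eta_{K'}+h^{k+2}$ on $\partial K$. Now apply \eqref{inv}. In both cases $\delta=O(h^{k+1})$ pointwise.
\end{proof}

\subsubsection{Step 3: Energy and duality estimates.}

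\begin{lemma}\label{lemglob}
The pair $e_h=\varepsilon-\delta$ satisfies $h\en{e_h}+|e_h|_0\lesssim h^{k+1}$. Also, $\|y-y_h(u)\|\lesssim h^{k+1}$.
\end{lemma}

\begin{proof}
Taking $v=e_h$ in \eqref{erreq} gives $\en{e_h}\lesssim\en\delta+\tau h^{k+1}\lesssim h^k$. Hence $\|G\varepsilon\|\lesssim h^k$.

Let $\bar\varepsilon=\Pi_{k-1}\varepsilon^y$, and use \eqref{dual} with $v=\varepsilon$. If $\psi_1$ is the piecewise linear nodal interpolant of $\psi$, then \eqref{erreq} with $v=(\psi_1,\psi_1)$ gives $(G\varepsilon,\nabla\psi_1)=0$. Since $\widehat\varepsilon=O(h^{k+1})$ on $\Gamma$,
\[
\|\bar\varepsilon\|^2=(G\varepsilon,\bm r-\nabla\psi_1)-\langle\widehat\varepsilon,\bm r\cdot\bm n\rangle_\Gamma\lesssim h^{k+1}\|\bar\varepsilon\| .
\]
Next let $w=\varepsilon^y-\bar\varepsilon$ on one triangle $K$, and $w=0$ elsewhere. Then $G(w,0)=0$, so \eqref{erreq} gives $\langle\varepsilon^y-\widehat\varepsilon,w\rangle_{\partial K}=0$. Consequently
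\[
\|w\|_{\partial K}\le\|\bar\varepsilon-\widehat\varepsilon\|_{\partial K}\lesssim h^{1/2}\|G\varepsilon\|_K .
\]
With \eqref{top} we obtain $|\varepsilon|_0\lesssim\|\bar\varepsilon\|+h\|G\varepsilon\|\lesssim h^{k+1}$. Lemma~\ref{lemjump} and \eqref{proj} finish the proof.
\end{proof}

\subsubsection{Step 4: The local upper bound.}

\begin{lemma}\label{lemloc}
We have $\|G\varepsilon\|_{U_0}\lesssim\eta_h(U)+\tau h^{k+1}$.
\end{lemma}

\begin{proof}
We use a cutoff in the manner of \cite{NS}. Let $\omega\in C_c^\infty(U)$ satisfy $0\le\omega\le1$ and equal one near $\overline{U}_0$. Write $e_h=(e^y,\widehat e)$ and $\omega_K=\omega(x_K)$, and set
\[
v=\big(\Pi_k(\omega^2e^y),I_h(\omega^2\widehat e)\big)\in X_h^0,\qquad N^2=\sum_K\omega_K^2\en{e_h}_K^2 .
\]
On $K$ we have $|\omega^2-\omega_K^2|\lesssim h(\omega_K+h)$. By \eqref{inv}, the remainder $r_K=v-\omega_K^2e_h$ satisfies $\en{r_K}_K\lesssim(\omega_K+h)|e_h|_{0,K}$. Lemma~\ref{lemglob} then gives
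\[
\en v\lesssim N+h^{k+1},\qquad \sum_K|\B_K(e_h,r_K)|\lesssim(N+h^{k+1})h^{k+1}.
\]
The pair $v$ vanishes on triangles that miss the support of $\omega$. By \eqref{erreq} and Lemma~\ref{lemjump},
\[
N^2=\B(\varepsilon,v)-\B(\delta,v)-\sum_K\B_K(e_h,r_K)\lesssim\big(\eta_h(U)+\tau h^{k+1}\big)(N+h^{k+1}).
\]
This bounds $N$. Finally, $\|G\varepsilon\|_{U_0}\le N+\|G\delta\|_{U_0}$.
\end{proof}

\subsubsection{Step 5: The effect of the stabilization.}

\begin{lemma}\label{lemtau}
We have $\tau h^{k+1}|y|_{H^{k+1}(\Omega)}\lesssim\|\bm q-\bm q_h(u)\|+h^{k+1}$.
\end{lemma}

\begin{proof}
The function $y_h(u)-\widehat y_h(u)$ is continuous on $\partial K$. It therefore extends to some $w\in\mathcal P^k(K)$ with $\|w\|_K\lesssim h^{1/2}\|w\|_{\partial K}$. Equation \eqref{edgb} with $\mu=0$ gives $\tau\|w\|_{\partial K}^2=(\nabla\cdot(\bm q-\bm q_h(u)),w)_K$. By \eqref{inv} and an inverse estimate,
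\[
\tau h\,\|\bm q_h(u)+\nabla y_h(u)\|\lesssim h\|\nabla\cdot(\bm q-\bm q_h(u))\|\lesssim\|\bm q-\bm q_h(u)\|+h^{k+1}.
\]
Since $\tau h\le1$, the same bound holds for $\tau h\|\nabla(y-y_h(u))\|$. An inverse estimate for $\Pi_{k+1}y-y_h(u)$ gives $h^k|y|_{H^{k+1}}\lesssim\|\nabla(y-y_h(u))\|+h^{k+1}$, and the lemma follows.
\end{proof}

\subsubsection{Step 6: Return to the control problem.}

Let $z_h(y)=S_h(y_d-y)$. Lemma~\ref{lemglob}, applied to $z$, gives $\|z-z_h(y)\|\lesssim h^{k+1}$. We have $y_h-y_h(u)=S_h(u_h-u)$ and $z_h-z_h(y)=S_h(y-y_h)$. Therefore
\[
(\gamma+S_h^2)(u_h-u)=z_h(y)-z+S_h(y-y_h(u)).
\]
This proves $\|u-u_h\|\lesssim h^{k+1}$, and hence \eqref{scalar}. It also gives $\|\bm q_h-\bm q_h(u)\|\lesssim h^{k+1}$, so $\bm q_h-\bm q$ and $G\varepsilon$ differ by $O(h^{k+1})$ in $L^2(\Omega)$. Now \eqref{local} follows from Lemmas~\ref{lemjump} and~\ref{lemloc}. Taking $U_0\supset\overline\Omega$ and adding Lemma~\ref{lemtau} gives \eqref{global}. \qed

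\subsection{Proof of Theorems \ref{thm2} and \ref{thm3}}

Now $\tau=1$, and by \eqref{local} it suffices to estimate $\eta_h$. Let $\rho$ be the piecewise constant function with values $\rho_K=h^{-k-1}\eta_K$. It is uniformly bounded, and $\eta_h(U)\lesssim h^k\|\rho\|_U$. Fix unit vectors $d_1,d_2,d_3$ with sum zero, and let $\Lambda=\mathbb Zd_1+\mathbb Zd_2$ be the equilateral lattice.

\subsubsection{Step 1: Two elementary lower bounds.}

Suppose that $\eta_h(U)=o(h^k)$ along a subsequence of a family, and let $x\in U\cap\overline\Omega$. A fixed small disc about $x$ contains $\gtrsim h^{-2}$ triangles, so one of them has $\rho_K\to0$. Rescale it by $h^{-1}$. Up to translation, the triangles with diameter at most one and area at least $\kappa$ form a compact set. Let $h\to0$, and then shrink the disc. We obtain a triangle in this set that is balanced for $P_x$. This proves Theorem~\ref{thm3}(i) and the second assertion of Theorem~\ref{thm2}(i).

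Under the hypothesis of Theorem~\ref{thm2}(iii), the tangential derivative of $g$ of order $k+1$ is bounded away from zero on some boundary segment. So $\gtrsim h^{-1}$ triangles have $\eta_K\gtrsim h^{k+1}$. Thus $\eta_h\gtrsim h^{k+1/2}$, which proves Theorem~\ref{thm2}(iii).

\subsubsection{Step 2: From phase maps to triangulations.}

The next lemma completes a partial lattice to a mesh. It uses maximal separated point sets, as in Chew's algorithm \cite{Chew}.

\begin{lemma}\label{lemmesh}
Let $T$ be a triangle with angles at least $1/C_0$ and inradius at least $\sigma$. Let its sides be divided into segments with lengths in $[\sigma/C_0,C_0\sigma]$. Let $\mathcal O\subset T$ be open, possibly empty, and let $\phi:\mathcal O\to\mathbb R^2/\sigma\Lambda$ be a $C^1$ map with $|\nabla\phi-I|\le1/100$ in the operator norm. Then $T$ has a triangulation with exactly the given boundary vertices such that:
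\begin{enumerate}
\item[(a)] $\diam K\lesssim\sigma$ and $|K|\gtrsim\sigma^2$, with constants depending only on $C_0$;
\item[(b)] if $x\in K$ and $B(x,10\sigma)\subset\mathcal O$, then $K\subset B(x,2\sigma)$, and the increments of a lift of $\phi$ along the suitably oriented edges of $K$ are $\sigma d_1,\sigma d_2,\sigma d_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_0$ be the set of points $x$ with $B(x,\sigma)\subset\mathcal O$ and $\phi(x)=0$. On a disc in $\mathcal O$, a lift of $\phi$ changes distances by a factor in $[0.99,1.01]$. Hence $Y_0$ is $0.99\sigma$-separated. Add the boundary vertices. Then add a maximal set of points of $T$ at distance at least $0.9\sigma$ from $\partial T$, from $Y_0$ and from each other. Call the result $Y$.

Distinct points of $Y$ are $\gtrsim\sigma$ apart, and every point of $T$ is within $C\sigma$ of $Y$. A point of $Y$ that is not on a given side is at distance at least $c\sigma$ from the line of that side.

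Take a Delaunay triangulation of $Y$, and let $K$ have circumcenter $o$ and circumradius $R$. If $o\in T$, then $R\le C\sigma$. Otherwise, let $o'$ be the point of $T$ nearest to $o$, and put $t=|o-o'|$. The point $o'$ is not a corner, since that would give $R\le t$. A vertex on the side through $o'$ gives $R^2\le t^2+C_0^2\sigma^2$. A vertex of $K$ off that side gives $R\ge t+c\sigma$. Thus $t\lesssim\sigma$, and again $R\lesssim\sigma$. Since $|K|=|a_1||a_2||a_3|/(4R)$, part (a) follows.

For (b), let $x'\in B(x,8\sigma)$. The lifted image of $B(x',0.6\sigma)$ contains a disc of radius $0.594\sigma>\sigma/\sqrt3$, and hence a point of $\sigma\Lambda$. So $x'$ is within $0.6\sigma$ of $Y_0$. It follows that $Y=Y_0$ in $B(x,8\sigma)$. It also follows that $R\le0.6\sigma$: otherwise, shrinking the circumdisc toward $x$ would give an empty disc of radius $\min(R,\sigma)$ centered within $\sigma$ of $x$. The vertices of $K$ are therefore mapped to distinct lattice points at mutual distances at most $1.212\sigma<\sqrt3\sigma$. These points are nearest neighbors, which proves (b).
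\end{proof}

In the situation of (b), let $A$ be an invertible matrix with $|A|\lesssim1$ such that $Ad_1,Ad_2,Ad_3$ are the edges of a balanced triangle for $P_x$. The edges of $K$ satisfy $|a_i-\sigma Ad_i|\lesssim\sigma\sup_K|\nabla\phi-A^{-1}|$, and none lies on $\partial T$. With $h\simeq\sigma$, we get
\begin{equation}\label{rho}
\rho(x)\lesssim\sigma+\sup_K|\nabla\phi-A^{-1}| .
\end{equation}

All our families are built in the same way. We choose a uniformly shape-regular coarse triangulation of $\Omega$ and divide its edges into segments of length $\simeq\sigma$. We then apply Lemma~\ref{lemmesh} in each coarse triangle $T$, using linear coordinates chosen for $T$. These coordinate changes and their inverses will be uniformly bounded, and they leave the numbers $P_x(a_i)$ unchanged. As $\sigma\to0$ we obtain a conforming family with $h\simeq\sigma$.

The points within $10\sigma$ of $\partial T$, in the coordinates of their triangle $T$, form the \emph{collar}. There we use only $\rho\lesssim1$. The area of the collar is at most $C\sigma$ times the total length of the coarse edges.

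\subsubsection{Step 3: Order $k+1/3$.}

Assume the hypothesis of Theorem~\ref{thm2}(i). Take a quasi-uniform coarse mesh of size $H\simeq\sigma^{1/3}$. For each $T$, choose a balanced triangle for $P_{x_T}$ with diameter one and angles at least $\vartheta$. Use coordinates in which its edges are the $d_i$, and let $\phi$ be the identity. Outside the collar the edges are exactly $\sigma d_i$, so $\rho\lesssim H$. Hence
\[
\|\rho\|^2\lesssim H^2+\sigma/H\lesssim\sigma^{2/3}.
\]
This completes the proof of Theorem~\ref{thm2}(i).

Given $\vartheta$, this mesh can be found without knowing $y$. It suffices to minimize $b$ over the admissible triangles for a form within $O(H)$ of $P_{x_T}$. To obtain such a form, compute $y_h$ on any family with $h\simeq\sigma$, project it in $L^2(T)$ onto $\mathcal P^{k+1}(T)$, and differentiate $k+1$ times. By \eqref{scalar}, the error is $O(H+H^{-k-2}\sigma^{k+1})=O(H)$.

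\subsubsection{Step 4: Order $k+1/2$ for harmonic states.}

Identify $\mathbb R^2$ with $\mathbb C$. Write $y=\operatorname{Re}F$ with $F$ holomorphic near $\overline\Omega$, and put $E=F^{(k+1)}$. Then $P_x(a)=\operatorname{Re}(E(x)a^{k+1})$. If $E\equiv0$, then $\eta_h=0$. Otherwise $E$ has finitely many zeros in $\overline\Omega$. Let $r(x)$ be the minimum of $1$ and the distance to these zeros, so that $|E'/E|\lesssim1/r$.

By repeated bisection, choose a coarse mesh with $\diam T\simeq c\,(r(x_T)+\sigma^{1/2})$, where $c$ is a small fixed number. Its total edge length is at most $C(c)\int_\Omega r^{-1}$, which is finite. The triangles with $r(x_T)<\sigma^{1/2}$ have total area $O(\sigma)$, and there we take $\mathcal O=\emptyset$.

On every other $T$, let $\phi$ be a primitive of the branch of $(E/E(x_T))^{1/(k+1)}$ that equals one at $x_T$. Then
\begin{equation}\label{harm}
P_x(a)=P_{x_T}(\phi'(x)a),\qquad |\phi'-1|\lesssim c,\qquad |\phi''|\lesssim\sigma^{-1/2}.
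\end{equation}
The form $P_{x_T}$ has $k+1\ge3$ equally spaced simple zero lines. Three of them determine a balanced triangle with angles at least $\pi/(k+1)$, which we scale to diameter one. In both the domain and the range of $\phi$, use coordinates in which its edges are the $d_i$. For small $c$, Lemma~\ref{lemmesh} applies. By \eqref{rho} with $A=\nabla\phi(x)^{-1}$, we have $\rho\lesssim\sigma^{1/2}$ in $T$ outside the collar. Hence $\|\rho\|^2\lesssim\sigma$, which is the harmonic case of Theorem~\ref{thm2}(ii).

\subsubsection{Step 5: Order $k+1/2$ in the nondegenerate case.}

A nondegenerate balanced triangle for $P_{x_0}$ extends to a smooth field of balanced triangles near $x_0$. For even $k$, its three simple zero lines move smoothly with $x$. For odd $k$, keep $a_3$ fixed and solve
\begin{equation}\label{ift}
P_x(a_1)=P_x(-a_1-a_3)=P_x(a_3)
\end{equation}
for $a_1$. The Jacobian has the independent rows $\nabla P_{x_0}(a_1)$ and $-\nabla P_{x_0}(a_2)$, so the implicit function theorem applies.

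Write the edges of the field as $A(x)d_i$, in coordinates with $A(x_0)=I$. Define one-forms $\theta_1,\theta_2$ by $A^{-1}=d_1\theta_1+d_2\theta_2$. A nonvanishing one-form in the plane has a local integrating factor. Thus
\begin{equation}\label{theta}
\theta_i=e^{\ell_i}d\xi_i,\qquad \ell:=\ell_1-\ell_2,
\end{equation}
where $(\xi_1,\xi_2)$ are smooth coordinates and $\xi_i(x_0)=\ell_i(x_0)=0$.

We want $\nabla\phi$ to be close to a scalar multiple of $A^{-1}$. If $\ell=\alpha_1(\xi_1)-\alpha_2(\xi_2)$, this holds exactly for $\phi=\phi_1d_1+\phi_2d_2$ with $d\phi_i=e^{\alpha_i}d\xi_i$. In general we approximate $\ell$ by such differences on dyadic squares, and allow lattice defects along their sides. The rows of defects are the low-angle grain boundaries of Read and Shockley \cite{RS}; see also \cite{LL}. The successive corrections are in the spirit of \cite{Alb}, and the averaging argument is borrowed from \cite{HKL}.

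\begin{lemma}\label{lemphase}
There are an open neighborhood $Q_0$ of $x_0$ and $c_0>0$ such that the following holds for small $\sigma$. There are a function $m\ge0$ with $\|m\|_{L^2(Q_0)}\lesssim\sigma^{1/2}$, a function $\lambda:Q_0\to[1/2,2]$, and a smooth map $\phi$ from an open subset of $Q_0$ to $\mathbb R^2/\sigma\Lambda$. Whenever $m(x)\le c_0$ and $B=B(x,10\sigma)\subset Q_0$, the map $\phi$ is defined on $B$, and on $B$
\[
|\nabla\phi-I|\le\tfrac1{100},\qquad|\nabla\phi-\lambda(x)A(x)^{-1}|\lesssim m(x)+\sigma^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $Q_0=\{|\xi_1|,|\xi_2|<s_0/2\}$ with $s_0\le1$ small. The constants below do not depend on $s_0$. At level $j$, divide $Q_0$ into half-open dyadic squares of side $s_j=2^{-j}s_0$. Let $J$ be the last level with $s_J\ge\sigma^{1/4}$.

\emph{Approximation of $\ell$.} On a square of level $j$ with center $(c_1,c_2)$, choose functions $\alpha_{1,j}(\xi_1)$ and $\alpha_{2,j}(\xi_2)$ with
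\[
\alpha_{1,j}-\alpha_{2,j}=\ell(\xi_1,c_2)+\ell(c_1,\xi_2)-\ell(c_1,c_2)=\ell+O(s_j^2).
\]
Fix the free constant by $\alpha_{1,0}(0)=0$, and for $j\ge1$ by requiring $\alpha_{1,j}=\alpha_{1,j-1}$ at the center. Subtract the identities for two consecutive levels. Setting $\xi_1=c_1$ bounds the change in $\alpha_2$, and then the change in $\alpha_1$ is bounded too. Differentiating the explicit formula bounds the gradients. Inside each square we obtain
\begin{equation}\label{alpha}
|\alpha_{i,j}-\alpha_{i,j-1}|\lesssim s_j^2,\qquad|\nabla(\alpha_{i,j}-\alpha_{i,j-1})|\lesssim s_j,\qquad|\alpha_{i,j}|\lesssim s_0 .
\end{equation}
On each square choose primitives
\[
d\Phi_{i,0}=e^{\alpha_{i,0}}d\xi_i,\qquad d\Phi_{i,j}=(e^{\alpha_{i,j}}-e^{\alpha_{i,j-1}})\,d\xi_i\quad(1\le j\le J).
\]
Then $|\nabla\Phi_{i,j}|\lesssim s_j^2$ for $j\ge1$.

\emph{Gluing modulo $\sigma$.} Let $\chi_j:Q_0\to[0,1]$ be a smooth cutoff with $|\nabla\chi_j|\lesssim s_j^2/\sigma$. We take it to vanish near the sides of the squares of level $j$, and to equal one at $\xi$-distance at least $\sigma/s_j^2$ from them. For a constant $\zeta_{i,j}$ in the complex unit disc, put
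\[
\Psi_{i,j}=\chi_j\exp(2\pi\mathrm i\,\Phi_{i,j}/\sigma)+(1-\chi_j)\zeta_{i,j}.
\]
This function is smooth on $Q_0$, with $|\Psi_{i,j}|\le1$ and $|\nabla\Psi_{i,j}|\lesssim s_j^2/\sigma$. Where no $\Psi_{i,j}$ vanishes, define
\[
\phi_i=\Phi_{i,0}+\frac\sigma{2\pi}\sum_{j=1}^J\arg\Psi_{i,j}\in\mathbb R/\sigma\mathbb Z,\qquad\phi=\phi_1d_1+\phi_2d_2 .
\]

\emph{Choice of the constants.} Let $Z_j$ be the set of points of $Q_0$ within $10\sigma$ of $\{\chi_j<1\}$. Its area is $\lesssim\sigma s_j^{-3}$. Put
\[
m_{i,j}=\mathbf 1_{Z_j}\min\{1,s_j^2/|\Psi_{i,j}|\},\qquad m=\sum_{i=1}^2\sum_{j=1}^Jm_{i,j}.
\]
Draw $\zeta_{i,j}$ uniformly from the unit disc. If $\chi_j(x)\ge3/4$, then $|\Psi_{i,j}(x)|\ge1/2$. Otherwise $\Psi_{i,j}(x)$ has a probability density bounded by $16/\pi$. In either case the mean of $m_{i,j}(x)^2$ is $\lesssim s_j^4\log(2/s_j)$. We can therefore fix $\zeta_{i,j}$ so that
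\[
\|m_{i,j}\|_{L^2(Q_0)}^2\lesssim\sigma s_j\log(2/s_j).
\]
The square roots are summable over $j$, so $\|m\|_{L^2(Q_0)}\lesssim\sigma^{1/2}$.

\emph{Estimate on $B$.} Let $m(x)\le c_0$, with $c_0<1$ small. If $x\notin Z_j$, then $B$ lies in one square of level $j$, and $\frac\sigma{2\pi}d\arg\Psi_{i,j}=d\Phi_{i,j}$ on $B$. If $x\in Z_j$, then $s_j^2\le c_0|\Psi_{i,j}(x)|$, so $|\Psi_{i,j}|\ge|\Psi_{i,j}(x)|/2>0$ on $B$. In this case $s_j^2\le m_{i,j}(x)$, and both $\sigma\,d\arg\Psi_{i,j}$ and $d\Phi_{i,j}$ are $O(m_{i,j}(x))$ on $B$. Summing over $j$ gives
\[
d\phi_i=e^{\alpha_{i,J}}d\xi_i+O(m(x))=\lambda\theta_i+O(m(x)+\sigma^{1/2})\quad\text{a.e. on }B,
\]
where $\lambda=e^{\alpha_{1,J}-\ell_1}=1+O(s_0)$.

By \eqref{alpha}, level $j$ contributes $O(m_{1,j}(x))$ to the oscillation of $\alpha_{1,J}$ on $B$ if $x\in Z_j$, and $O(\sigma s_j)$ otherwise. So the oscillation of $\lambda$ on $B$ is $O(m(x)+\sigma)$. This proves the second estimate. The first follows by taking $s_0$, $c_0$ and $\sigma$ small.
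\end{proof}

Let $T\subset Q_0$ be a fixed coarse triangle. Apply Lemma~\ref{lemmesh} with $\mathcal O$ the union of the discs $B(x,10\sigma)\subset T$ for which $m(x)\le c_0$. Outside the collar we have
\[
\rho\lesssim m+\sigma^{1/2}.
\]
Indeed, this is \eqref{rho} with the matrix $\lambda(x)^{-1}A(x)$ where $m\le c_0$, and it is trivial elsewhere. Hence $\|\rho\|_T^2\lesssim\sigma$.

Choosing $T$ with $x_0$ in its interior proves Theorem~\ref{thm3}(ii). For Theorem~\ref{thm2}(ii), cover $\overline\Omega$ by finitely many sets $Q_0$, and fix a coarse mesh each of whose triangles lies in one of them.

\subsubsection{Step 6: Order $k+1$.}

Suppose there is a smooth local diffeomorphism $\phi$ near $x_0$ such that the vectors $\nabla\phi(x)^{-1}d_i$ form a balanced triangle for every $P_x$. Use coordinates with $\nabla\phi(x_0)=I$, and take a small fixed coarse triangle $T$ around $x_0$. By \eqref{rho}, $\rho\lesssim\sigma$ in $T$ outside the collar. Thus $\eta_h(U)\lesssim h^{k+1}$ for discs $U$ compactly contained in the interior of $T$. By \eqref{local}, the flux has order $k+1$ on every smaller concentric disc. It remains to find $\phi$ in the three cases of Theorem~\ref{thm3}(iii).

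In case (b), take a diffeomorphism that sends the three zero lines to the directions $d_i$. Case (c) is a special case of (b), by the identity in \eqref{harm} with $x_0$ in place of $x_T$.

In case (a), the implicit function theorem solves \eqref{ift} as $a_1=\mathcal F(x,a_3)$, with $\mathcal F$ analytic near the given values $(x_0,a_3^0)$. The Cauchy--Kovalevskaya theorem gives an analytic local solution of
\[
\partial_t\psi=\mathcal F(\psi,\partial_s\psi),\qquad\psi(s,0)=x_0+sa_3^0 .
\]
The vectors $\partial_t\psi$ and $\partial_s\psi$ are two edges of a balanced triangle for $P_\psi$. In particular, $\psi$ is a local diffeomorphism. Define $\phi(\psi(s,t))=td_1+sd_3$.

\subsubsection{Step 7: The obstruction for webs that are not hexagonal.}

Assume the hypotheses of Theorem~\ref{thm3}(iv). We use $A$, $\theta_i$ and $\ell$ from \eqref{theta}. Let $Q$ be a small open $\xi$-square about $x_0$. For $x\in\overline Q$, the only real zero lines of $P_x$ are the simple lines spanned by the $A(x)d_i$.

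Suppose that $\eta_h(Q)=o(h^{k+1/2})$ along a subsequence, that is,
\begin{equation}\label{small}
\sum_{K\subset Q}\rho_K^2=o(h^{-1}).
\end{equation}
Call $K\subset Q$ \emph{good} if $\rho_K\le\rho_0$, where $\rho_0$ is a small constant. By \eqref{small}, only $o(h^{-1})$ triangles are not good.

Since $k$ is even, $|P_{x_K}(a_i)|\lesssim\eta_K$. Each edge therefore makes an angle $O(\rho_K)$ with a zero line. For a good triangle, shape regularity shows that the three lines are distinct. After renumbering,
\[
a_i=t_iA(x_K)d_i+O(h\rho_K),\qquad|t_i|\simeq h .
\]
The identity $a_1+a_2+a_3=0$ gives $t_i=t_1+O(h\rho_K)$. Reversing the orientation if necessary, we may assume that all $t_i$ are positive.

Give each oriented edge $a$ the label $d\in\{\pm d_1,\pm d_2,\pm d_3\}$ for which $Ad$, evaluated at the midpoint, makes the smallest angle with $a$. Break ties so that reversing the edge changes the sign of its label. Let $\beta_h$ be the $\mathbb R^2$-valued Whitney one-form whose integral over each edge is $h$ times its label. It is uniformly bounded and tangentially continuous.

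On a good triangle the labels are $d_1,d_2,d_3$, whose sum is zero. There $d\beta_h=0$, so $\beta_h$ is constant, and
\[
\beta_h=\lambda_hA(x_K)^{-1}+O(\rho_K),\qquad\lambda_h|_K:=h/t_1\simeq1 .
\]
On any other triangle we have $\int_K|d\beta_h|\le3h$, and we set $\lambda_h=1$. By \eqref{small}, both $d\beta_h$ and $\beta_h-\lambda_hA^{-1}$ tend to zero in $L^1_{\mathrm{loc}}(Q)$.

A weak-$*$ limit $\lambda$ of the $\lambda_h$ is bounded above and below by positive constants. It satisfies $d(\lambda\theta_1)=d(\lambda\theta_2)=0$ in the sense of distributions. Thus $\lambda e^{\ell_1}$ depends only on $\xi_1$, and $\lambda e^{\ell_2}$ only on $\xi_2$. Taking logarithms gives $\partial_{\xi_1}\partial_{\xi_2}\ell=0$. Hence $\ell=\alpha_1(\xi_1)-\alpha_2(\xi_2)$ with smooth $\alpha_i$. The map $\phi$ described after \eqref{theta} then makes the three line fields constant, contrary to the hypothesis.

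Therefore $\eta_h(Q)\gtrsim h^{k+1/2}$ for every sufficiently small $Q$, and \eqref{local} proves Theorem~\ref{thm3}(iv). \qed

\section{Examples}\label{sec:examples}

Let $\Omega=(0,1)^2$. Any smooth $y$, together with any smooth $z$ vanishing on $\Gamma$, solves \eqref{opt} for suitable data. The orders below follow from the theorems; we report no computations. We take $\tau=1$ unless stated otherwise.

\paragraph{The lowest degree.} Let $k=1$. If a quadratic form takes the value $c$ on $a_1$, $a_2$ and $a_1+a_2$, its matrix in the basis $a_1,a_2$ is $c\left(\begin{smallmatrix}1&-1/2\\-1/2&1\end{smallmatrix}\right)$. So a nonzero form has a balanced triangle exactly when it is definite. The balanced triangles are then the equilateral triangles of its metric, and they are nondegenerate. If the Hessian of $y$ is definite on $\overline\Omega$, order $3/2$ is attainable on $\Omega$. Order $2$ is then attainable near each interior point where $y$ is analytic. If the Hessian is indefinite somewhere, the order is $1$ on every family.

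\paragraph{The test problem of \cite{ZZS}.} For $y=\sin(\pi x_1)$, the form $P_x(a)$ is a multiple of the $(k+1)$st power of the first component of $a$. Where $P_x\ne0$, balance would require three first components with equal modulus and zero sum. They would all vanish, which is impossible. The order is therefore exactly $k$ on every family, for all $1\le\tau\le h^{-1}$.

\paragraph{A harmonic state.} Let $y=e^{x_1}\cos x_2$ and $k\ge2$. The best order on $\Omega$ is exactly $k+1/2$, and order $k+1$ is attainable near any given interior point. With $\tau=h^{-1}$, the order on $\Omega$ is $k$ on the same meshes.

\paragraph{A web that is not hexagonal.} For $k=2$, a nondegenerate balanced triangle exists exactly when the cubic $P_{x_0}$ has three distinct real zero lines. Theorem~\ref{thm3} then gives local order $3$ for a hexagonal web, and exactly $5/2$ otherwise. (Order $3$ is the approximation order of $\bm V_h$.) The second case occurs for $y=x_1x_2^2+x_1^3(x_2-2)$. Here
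\[
P_x(\alpha,\beta)=6\alpha\big(\beta^2+3x_1\alpha\beta+(x_2-2)\alpha^2\big).
\]
In the coordinates $s=x_1$, $t=x_2+\frac34x_1^2$, the zero lines are $ds=0$ and $dt\pm R\,ds=0$, with $R^2=3s^2+2-t>0$. If the web were hexagonal, the forms $dt\pm R\,ds$ would have a common integrating factor $\lambda$, because a linear map with three distinct eigenlines is a scalar. Then $\lambda$ would depend only on $t$, and $\lambda R$ only on $s$. But $\partial_s\partial_t\log R=3s/R^4\ne0$ in $\Omega$. The best order is thus exactly $5/2$, both on $\Omega$ and near each interior point.

\section{Conclusions}

For smooth solutions on quasi-uniform triangulations of a convex polygon, the EDG flux error has two sources beyond $O(h^{k+1})$. One is the stabilization, which contributes $\tau h^{k+1}$. The other is the set of vertex jumps of the edgewise $L^2$ projection of the state. For $\tau=1$, adapting the mesh raises the order exactly when the derivatives of order $k+1$ admit uniformly shape-regular balanced triangles.

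Several cases remain open. For $k=1$ we have not determined when the global order $3/2$ can be exceeded. For even $k$ and five or more real zero lines, we have no general interior lower bound. We have given a way to compute the meshes of order $k+1/3$ from a preliminary solution, but the meshes of higher order are built from the exact state. Graded meshes and three dimensions are not treated.

\begin{thebibliography}{99}\small

\bibitem{Alb} G.~Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal., 100 (1991), pp.~110--118.

\bibitem{BX} R.~E. Bank and J.~Xu, \emph{Asymptotically exact a posteriori error estimators, Part I: Grids with superconvergence}, SIAM J. Numer. Anal., 41 (2003), pp.~2294--2312.

\bibitem{BB} W.~Blaschke and G.~Bol, \emph{Geometrie der Gewebe}, Springer, Berlin, 1938.

\bibitem{BDM} F.~Brezzi, J.~Douglas, Jr., and L.~D. Marini, \emph{Two families of mixed finite elements for second order elliptic problems}, Numer. Math., 47 (1985), pp.~217--235.

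\bibitem{Chew} L.~P. Chew, \emph{Guaranteed-quality triangular meshes}, Tech. Report TR-89-983, Cornell University, 1989.

\bibitem{CGS} B.~Cockburn, J.~Gopalakrishnan, and F.-J. Sayas, \emph{A projection-based error analysis of HDG methods}, Math. Comp., 79 (2010), pp.~1351--1367.

\bibitem{CGSS} B.~Cockburn, J.~Guzm\'an, S.-C. Soon, and H.~K. Stolarski, \emph{An analysis of the embedded discontinuous Galerkin method for second-order elliptic problems}, SIAM J. Numer. Anal., 47 (2009), pp.~2686--2707.

\bibitem{DA1} E.~F. D'Azevedo, \emph{Optimal triangular mesh generation by coordinate transformation}, SIAM J. Sci. Statist. Comput., 12 (1991), pp.~755--786.

\bibitem{DA2} E.~F. D'Azevedo, \emph{Are bilinear quadrilaterals better than linear triangles?}, SIAM J. Sci. Comput., 22 (2000), pp.~198--217.

\bibitem{GCS} S.~G\"uzey, B.~Cockburn, and H.~K. Stolarski, \emph{The embedded discontinuous Galerkin method: application to linear shell problems}, Internat. J. Numer. Methods Engrg., 70 (2007), pp.~757--790.

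\bibitem{HKL} R.~Hardt, D.~Kinderlehrer, and F.-H. Lin, \emph{Stable defects of minimizers of constrained variational principles}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 5 (1988), pp.~297--322.

\bibitem{LL} G.~Lauteri and S.~Luckhaus, \emph{An energy estimate for dislocation configurations and the emergence of Cosserat-type structures in metal plasticity}, arXiv:1608.06155.

\bibitem{LXX} Q.~Lin, H.~Xie, and J.~Xu, \emph{Lower bounds of the discretization error for piecewise polynomials}, Math. Comp., 83 (2014), pp.~1--13.

\bibitem{Mir} J.-M. Mirebeau, \emph{Optimal meshes for finite elements of arbitrary order}, Constr. Approx., 32 (2010), pp.~339--383.

\bibitem{NS} J.~A. Nitsche and A.~H. Schatz, \emph{Interior estimates for Ritz--Galerkin methods}, Math. Comp., 28 (1974), pp.~937--958.

\bibitem{RS} W.~T. Read and W.~Shockley, \emph{Dislocation models of crystal grain boundaries}, Phys. Rev., 78 (1950), pp.~275--289.

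\bibitem{ZXZ} X.~Zhang, X.~Xie, and S.~Zhang, \emph{An optimal embedded discontinuous Galerkin method for second-order elliptic problems}, arXiv:1711.05544.

\bibitem{ZZS} X.~Zhang, Y.~Zhang, and J.~R. Singler, \emph{An EDG method for distributed optimal control of elliptic PDEs}, arXiv:1801.02978.

\bibitem{ZZS2} X.~Zhang, Y.~Zhang, and J.~R. Singler, \emph{An optimal EDG method for distributed control of convection diffusion PDEs}, arXiv:1712.10106.

\end{thebibliography}
\end{document}
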